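# Exact-Polar Muon Attains $\mathcal O(\varepsilon^{-2-\delta})$ Iteration Complexity under a Designed Shuffling Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon moves along the polar factor of an exponential moving average of component gradients. On smooth nonconvex finite sums satisfying a growth condition, it is known to find an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-3})$ iterations under any sequence of permutations, as does SGD. We show that the choice of data order can bring this exponent arbitrarily close to the full-batch value $2$. For every number of components $N$, we construct one sequence of permutations that does not depend on the objective. Under it, exact-polar Muon with a suitable constant stepsize and constant momentum coefficient has complexity $\mathcal O(\varepsilon^{-2-\delta})$ for every $\delta>0$. With constant parameters, no order gives Muon an exponent below $2$, and no order gives SGD an exponent below $3$. Under the Polyak–Łojasiewicz inequality, periodic orders and decaying stepsizes give Muon arbitrarily high polynomial rates. Our orders make the momentum buffer almost exact at a small fraction of the steps, and make the remaining steps cancel after the polar map. The constants depend on $N$, the matrix size and $\delta$, and they are very large. The result thus determines the best exponent, but it does not give a practical data loader.

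## 1 Introduction

Consider the finite-sum problem

$$\min_{W\in\mathbb R^{m\times n}} f(W)=\frac1N\sum_{i=1}^N f_i(W).$$

Muon [1] reads one component $i_t$ per iteration and performs

$$M_t=\beta M_{t-1}+(1-\beta)\nabla f_{i_t}(W_t),\qquad W_{t+1}=W_t-\eta_t\,\mathrm P(M_t),\tag{1}$$

where $\mathrm P$ is the polar map. Under shuffling, the indices in each epoch form a permutation of $\{1,\dots,N\}$.

Huang, Pu and Johansson [2] proved that (1) has complexity $\mathcal O(\varepsilon^{-3})$ for every sequence of permutations. Their bound contains a residual proportional to $1-\beta$, because the buffer weights the components unequally. Controlling it requires $1-\beta=\mathcal O(\varepsilon)$, which costs a factor $1/\varepsilon$ relative to a full-batch method. They also showed that Muon can fail under every order when $\beta$ is too small for the given $N$. In both results, the nonlinearity of $\mathrm P$ is an obstacle to the cancellation that shuffling provides for SGD.

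The permutations, however, are chosen by the user. This leads to the following question.

> *How fast can Muon be if we choose the order of the data, without looking at the objective and without changing the optimizer?*

We show that the infimum of the attainable exponents is $2$. Table 1 compares this with earlier bounds.

**Table 1.** Dependence on $\varepsilon$ for smooth nonconvex problems, with $N$ and the dimension fixed. The lower bounds are for constant parameters.

| Method | Order | Iterations |
|---|---|---|
| SGD | every sequence of permutations | $\mathcal O(\varepsilon^{-3})$ [3, 4]; $\Omega(\varepsilon^{-3})$ (Proposition 3.7) |
| Muon | with replacement | $\mathcal O(\varepsilon^{-4})$ [5] |
| Muon | every sequence of permutations | $\mathcal O(\varepsilon^{-3})$ [2]; $\Omega(\varepsilon^{-2})$ (Proposition 3.7) |
| Muon | one order, depending only on $N$ | $\mathcal O(\varepsilon^{-2-\delta})$ for all $\delta>0$ **(this work)** |

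The gain comes from the scale invariance of $\mathrm P$. When the buffer weights all components equally, Muon takes a full-length descent step, however small the gradient is. Classical Prouhet sequences make this happen, to high accuracy, at a small fraction of the steps.

The difficulty is that the other steps are just as long and far more numerous. They must cancel *after* the polar map, for all possible component gradients at once. The remaining error must be smaller than the contribution of the few accurate steps. Our main work is to construct an order with this property.

Our contributions are the following.

- **A residual of arbitrarily high order.** For each $N$, matrix size and integer $p$, a periodic order replaces the residual $1-\beta$ by $(1-\beta)^p$ (Theorem 3.1). This gives complexity $\mathcal O(\varepsilon^{-2-1/p})$ under the assumptions of [2] (Corollary 3.2). One aperiodic order gives every exponent above $2$, for every matrix size (Corollary 3.3).
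- **Faster rates in special cases.** Under the Polyak–Łojasiewicz (PL) inequality, geometrically decaying stepsizes reach objective gap $\varepsilon$ in $\mathcal O(\varepsilon^{-1/(2p)}\log(1/\varepsilon))$ iterations (Corollary 3.4). For $N=2$, an order of period twelve and one fixed $\beta$ give nonconvex complexity $\mathcal O(\varepsilon^{-2})$ (Proposition 3.5).
- **Optimality and a separation from SGD.** With constant parameters, Muon needs $\Omega(\varepsilon^{-2})$ iterations and SGD needs $\Omega(\varepsilon^{-3})$, even if the order is adapted to the objective (Proposition 3.7).

### 1.1 Related Work

**Choosing permutations for SGD.** GraB [6] uses observed gradients to select permutations. It improves the dependence on $N$ and keeps the exponent $3$. Rajput, Lee and Papailiopoulos [7] find exponentially convergent, problem-dependent orders for one-dimensional strongly convex problems with smooth second derivatives. They also show that reversing every other epoch helps on quadratics. On general smooth strongly convex problems, constant-stepsize SGD has worst-case objective gap $\Omega(T^{-2})$ under every order [7, 8]. Shaw and Whalley [9] combine epoch reversal with heavy-ball momentum to reduce the bias on strongly convex problems. Epoch reversal is also an ingredient of our construction.

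**Nonlinear updates and symmetric noise.** Sign descent can fail under random reshuffling [10]. Periodic losses can give Adam and Muon nonzero average regret [11]. Symmetry of the noise is known to help sign methods [12], and it characterizes the convergence of Adam on a class of quadratic problems [13]. Those works assume symmetry of the data. Here the data are arbitrary, and the order supplies an approximate symmetry.

**Other routes to the exponent 2.** Full-batch steps and variance reduction [14] attain $\mathcal O(\varepsilon^{-2})$ with a far better dependence on $N$. They change the gradient estimator, whereas our question concerns the recursion (1) itself.

**Tools.** We use Prouhet's digit-sum construction [15], the Tarski–Seidenberg theorem [16], and Wongkew's bound on neighborhoods of algebraic sets [17]. Our estimate of the error due to stale gradients follows [2, 18].

## 2 Problem Setting and Algorithm

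**Notation.** We write $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|$ for the Euclidean norm of a vector. Let $r=\min\{m,n\}$ and $\alpha=1-\beta$. Throughout, $N\ge2$.

**Polar map.** If $M=U\Sigma V^\top$ is a compact singular value decomposition, then $\mathrm P(M)=UV^\top$. We set $\mathrm P(0)=0$. This map is odd and invariant under positive scaling, and

$$\langle M,\mathrm P(M)\rangle=\|M\|_*,\qquad |\langle A,\mathrm P(M)\rangle|\le\|A\|_*,\qquad \|\mathrm P(M)\|_{\mathrm F}\le\sqrt r.\tag{2}$$

**Stationarity measure.** A run *reaches accuracy $\varepsilon$ in $T$ iterations* if $\frac1T\sum_{t<T}\|\nabla f(W_t)\|_*\le\varepsilon$.

### 2.1 Assumptions

We use the two assumptions of [2].

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz in the Frobenius norm, and $f^*=\inf f>-\infty$.

**Assumption 2.2.** There are $D_0,D_1\ge0$ such that $\frac1N\sum_i\|\nabla f_i(W)\|_{\mathrm F}^2\le D_1\|\nabla f(W)\|_{\mathrm F}^2+D_0$ for all $W$.

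Let $\Delta_f=f(W_0)-f^*$.

### 2.2 Muon under a prescribed order

We run (1) with $M_{-1}=0$ and a constant $\beta$. The buffer is never reset.

A *word* $u=i_1\cdots i_t$ is a finite sequence of indices. Its length is $|u|=t$, and its prefix of length $s$ is $u_{1:s}$. A *schedule* is a word formed by concatenating permutations. Define

$$\mathcal H=\Big\{z\in\mathbb R^N:\sum_i z_i=0\Big\},\qquad x_i=e_i-\frac1N\mathbf 1,\qquad z(u)=\sum_{s=1}^{t}\beta^{t-s}x_{i_s}\in\mathcal H.$$

The *imbalance* $z(u)$ measures how far the weights in the buffer are from uniform after reading $u$. It does not depend on the objective.

## 3 Main Results

All convergence bounds are deterministic. The proofs are in Appendices A–C.

### 3.1 Convergence results

**Theorem 3.1.** *Fix $N,m,n$ and an integer $p\ge1$. There are a schedule $\Omega$ and a constant $C>1$, depending only on $(N,m,n,p)$, with the following property. Let Assumptions 2.1 and 2.2 hold, and let $0<1-\beta\le1/(C(1+D_1))$. Run (1) in the order $\Omega\Omega\cdots$ with a constant stepsize $\eta>0$. Then, for every $T\ge1$,*

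$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(W_t)\|_*\le C\left(\frac{\Delta_f}{\eta T}+\frac{L\eta}{1-\beta}+(1-\beta)^p\sqrt{D_0}\right).\tag{3}$$

Making each term of (3) at most $\varepsilon/3$ gives the complexity.

**Corollary 3.2.** *In the setting of Theorem 3.1, choose*

$$\frac1{1-\beta}=C(1+D_1)+\left(\frac{3C\sqrt{D_0}}{\varepsilon}\right)^{1/p},\qquad \eta=\frac{(1-\beta)\varepsilon}{3CL}.$$

*Then Muon reaches accuracy $\varepsilon$ for every $T\ge 9C^2L\Delta_f/((1-\beta)\varepsilon^2)$. This threshold is $\mathcal O(\varepsilon^{-2-1/p})$.*

Thus $1-\beta$ needs to shrink only like $\varepsilon^{1/p}$. The next result removes the dependence of the order on $m$, $n$ and $p$.

**Corollary 3.3.** *For every $N$ there is one sequence of permutations with the following property. For every $\delta>0$ and every problem of any matrix size satisfying Assumptions 2.1 and 2.2, Muon reaches accuracy $\varepsilon$ in $\mathcal O(\varepsilon^{-2-\delta})$ iterations. The parameters $\beta$ and $\eta$ depend on the horizon and on $\delta$, and are constant during the run. The hidden constant depends on the problem and on $\delta$.*

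**Corollary 3.4.** *Use the order of Theorem 3.1, and let Assumptions 2.1 and 2.2 hold. Suppose that $\|\nabla f(W)\|_{\mathrm F}^2\ge\mu(f(W)-f^*)$ for all $W$, where $0<\mu\le L$. For $0<\varepsilon\le\Delta_f/2$, there are a constant $\beta$ and nonincreasing stepsizes, constant within each epoch, such that $f(W_T)-f^*\le\varepsilon$ at*

$$T=\mathcal O\left(\frac L\mu\left[1+D_1+\Big(\frac{D_0}{\mu\varepsilon}\Big)^{1/(2p)}\right]\log\frac{\Delta_f}{\varepsilon}\right).$$

*The hidden constant depends only on $(N,m,n,p)$.*

For two components, the mechanism can be seen in closed form.

**Proposition 3.5.** *Let $N=2$ and $\beta^2=(\sqrt5-1)/2$, and repeat the schedule $12\;12\;21\;21\;21\;12$. Under Assumption 2.1 alone, every constant stepsize satisfies*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(W_t)\|_*\le C\left(\frac{\Delta_f}{\eta T}+Lr\eta\right)$$

*with an absolute constant $C$. The complexity is therefore $\mathcal O(Lr\Delta_f\varepsilon^{-2})$.*

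In this schedule the imbalance vanishes every six steps, and exchanging the labels changes its sign. For $N\ge3$, no relabeling maps $x_i$ to $-x_i$, so a different construction is needed.

### 3.2 Balanced orders

A *test of complexity $\kappa$* is an odd function $\phi:\mathcal H\to\{-1,0,1\}$ that is invariant under positive scaling and is determined by the signs of at most $\kappa$ polynomials of degree at most $\kappa$. An example is $\operatorname{sign}\langle\xi,z\rangle$. We call $\zeta_1,\dots,\zeta_\ell\in\mathcal H$ *$\kappa$-balanced* if $\zeta_\ell=0$ and every such test satisfies

$$\Big|\sum_{t=1}^\ell\phi(\zeta_t)\Big|\le\frac12\,\#\{t:\zeta_t=0\}.$$

The following combinatorial statement is the core of the paper.

**Theorem 3.6.** *For all $N\ge2$ and integers $\kappa,p\ge1$, there are a schedule $\Omega$ of length $\ell$ and a constant $C_0\ge\ell$ with the following property. Whenever $0<1-\beta\le1/C_0$, some $\kappa$-balanced sequence satisfies*

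$$\|z(\Omega_{1:t})-\zeta_t\|\le C_0(1-\beta)^p,\qquad 1\le t\le\ell.$$

The coefficients of the tests are unrestricted. In particular, they may depend on $\Omega$ and $\beta$.

### 3.3 Lower bounds for every order

**Proposition 3.7.** *Let $0<\varepsilon\le1/4$. There are two convex scalar problems with $L=D_1=1$, $D_0=N-1$ and $\Delta_f\le1$ for which the following holds. If one choice of constant parameters and horizon $T$ reaches accuracy $\varepsilon$ on both, then $T\ge\varepsilon^{-2}/64$ for Muon and $T\ge\varepsilon^{-3}/64$ for SGD. The orders may be arbitrary and may depend on the problem.*

## 4 Conclusion

For a fixed number of components, the infimum over data orders of the complexity exponent of constant-parameter exact-polar Muon is $2$. An order that never consults the objective approaches this value, while constant-stepsize SGD stays at $3$. This is consistent with the failure theorem of [2], because our $\beta$ depends on $N$.

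Our schedules are extremely long, and we give no useful bound on their dependence on $N$ or the matrix size. The analysis does not cover Newton–Schulz approximations or Nesterov momentum. We leave open whether short balanced schedules exist, and whether $\delta$ can be removed for $N\ge3$.

## Appendix A. Proofs of the Convergence Results

This appendix uses Theorem 3.6, which is proved in Appendix B.

### A.1 Descent over one period

**Lemma A.1.** *There is $\kappa=\kappa(N,m,n)$ such that, for every $\kappa$-balanced sequence, every linear map $\Xi:\mathcal H\to\mathbb R^{m\times n}$ and every matrix $g$,*

$$\Big|\sum_t\langle g,\mathrm P(\Xi\zeta_t)\rangle\Big|\le\frac12\,\#\{t:\zeta_t=0\}\,\|g\|_*.$$

*Proof.* The function $F(z)=\langle g,\mathrm P(\Xi z)\rangle$ is odd, invariant under positive scaling, and bounded by $\|g\|_*$ in absolute value. Hence

$$F=\int_0^{\|g\|_*}\phi_y\,dy,\qquad \phi_y=\mathbf 1_{\{F>y\}}-\mathbf 1_{\{F<-y\}}.$$

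The graph of $\mathrm P$ is defined by polynomial conditions, quantified over singular value decompositions. By the Tarski–Seidenberg theorem [16], such quantifiers can be eliminated. So $\phi_y(z)$ is determined by the signs of a fixed finite list of polynomials in $(z,g,\Xi,y)$. Fixing $(g,\Xi,y)$ shows that $\phi_y$ is a test whose complexity depends only on $(N,m,n)$. Integrating the balance inequality over $y$ proves the claim. ∎

From now on in this appendix, $\kappa$ is the number in Lemma A.1, and $c_t=\sum_{s=0}^t\beta^s$.

**Lemma A.2.** *Let Assumptions 2.1 and 2.2 hold, let $0<\beta<1$, and let $\zeta_1,\dots,\zeta_\ell$ be $\kappa$-balanced. Suppose that $\eta_s\le\beta^{-(t_0-s)/2}\eta$ for $s<t_0$, and that*

$$\eta_t=\eta,\qquad \|z(i_0\cdots i_t)-\zeta_{t-t_0+1}\|\le\omega c_t\qquad(t_0\le t<t_0+\ell).$$

*Then, with $g=\nabla f(W_{t_0})$,*

$$f(W_{t_0+\ell})\le f(W_{t_0})-\eta\Big(\frac12-2\ell\omega\sqrt{rND_1}\Big)\|g\|_*+2\ell\omega\eta\sqrt{rND_0}+\frac{13\ell^2Lr\eta^2}{\alpha}.$$

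*If $\omega=0$, Assumption 2.2 is not needed.*

*Proof.* Put $\Xi z=\sum_i z_i\nabla f_i(W_{t_0})$. Then $\Xi x_i=\nabla f_i(W_{t_0})-g$, and the Cauchy–Schwarz inequality gives

$$\|\Xi z\|_*\le\sigma\|z\|,\qquad \sigma=\sqrt{rN}\big(\sqrt{D_1}\|g\|_*+\sqrt{D_0}\big).$$

For $t_0\le t<t_0+\ell$ and $s\le t$, we have $\|W_s-W_{t_0}\|_{\mathrm F}\le\sqrt r\,\eta\,(t-s+\ell)\beta^{-(t-s)/2}$. This bound increases with $t-s$, so truncating the geometric weights can only lower its mean. Therefore

$$\frac1{c_t}\sum_{s=0}^t\beta^{t-s}\|\nabla f_{i_s}(W_s)-\nabla f_{i_s}(W_{t_0})\|_*\le Lr\eta\,\alpha\sum_{k\ge0}(k+\ell)\beta^{k/2}\le\frac{6\ell Lr\eta}{\alpha},$$

where we used $1-\sqrt\beta\ge\alpha/2$. Unrolling (1) now yields

$$\frac{M_t}{\alpha c_t}=g+Z_t+E_t,\qquad Z_t=\frac{\Xi\zeta_{t-t_0+1}}{c_t},\qquad\|E_t\|_*\le\omega\sigma+\frac{6\ell Lr\eta}{\alpha}.$$

By (2),

$$\langle g,\mathrm P(M_t)\rangle\ge\|g+Z_t+E_t\|_*-\|Z_t+E_t\|_*\ge\|g+Z_t\|_*-\|Z_t\|_*-2\|E_t\|_*.$$

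The difference $\|g+Z_t\|_*-\|Z_t\|_*$ is at least $\langle g,\mathrm P(Z_t)\rangle$. If $\zeta_{t-t_0+1}=0$, it exceeds this bound by $\|g\|_*$. Since at least one $\zeta_j$ vanishes, Lemma A.1 gives

$$\sum_{t=t_0}^{t_0+\ell-1}\langle g,\mathrm P(M_t)\rangle\ge\frac12\|g\|_*-2\ell\omega\sigma-\frac{12\ell^2Lr\eta}{\alpha}.$$

Apply the $L$-smoothness of $f$ to the displacement $-\eta\sum_t\mathrm P(M_t)$, whose Frobenius norm is at most $\ell\eta\sqrt r$. ∎

### A.2 Proofs of Theorem 3.1 and Proposition 3.5

Take $\Omega$ from Theorem 3.6. Since $\zeta_\ell=0$, we have $\|z(\Omega)\|\le C_0\alpha^p$. For $t=k\ell+j-1$ with $1\le j\le\ell$,

$$z(i_0\cdots i_t)=z(\Omega_{1:j})+\sum_{i=0}^{k-1}\beta^{j+i\ell}z(\Omega).\tag{4}$$

Hence Lemma A.2 applies at $t_0=k\ell$ with $\omega=C_0\alpha^p$. For $C$ large enough, the condition on $\beta$ ensures $\alpha\le1/C_0$ and $2\ell\omega\sqrt{rND_1}\le1/4$. With a constant $C_1=C_1(N,m,n,p)\ge1$, we obtain

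$$f(W_{(k+1)\ell})\le f(W_{k\ell})-\frac\eta4\|\nabla f(W_{k\ell})\|_*+C_1\eta\Big(\alpha^p\sqrt{D_0}+\frac{L\eta}\alpha\Big).\tag{5}$$

Sum (5) over $k<\lceil T/\ell\rceil$. Within period $k$ we have $\|\nabla f(W_t)\|_*\le\|\nabla f(W_{k\ell})\|_*+\ell Lr\eta$, and (3) follows.

For Proposition 3.5, note that $x_2=-x_1$ and

$$z(12\,12\,21)=(\beta^4+\beta^2-1)\,z(12)=0.$$

The second half of the schedule exchanges the labels of the first. Thus $\zeta_t=z(\Omega_{1:t})$ satisfies $\zeta_{t+6}=-\zeta_t$ and $\zeta_{12}=0$. This sequence is balanced for every $\kappa$. The same summation, with $\ell=12$ and $\omega=0$, gives the bound. ∎

### A.3 Proof of Corollary 3.3

Let $\Omega^{(i)}$ and $C^{(i)}$ be given by Theorem 3.6 with both parameters equal to $i$. Enlarge the constants so that they increase to infinity. Starting from $i=1$, repeat $\Omega^{(i)}$ until the total number of iterations exceeds $\exp(C^{(i+1)})$, and then pass to $\Omega^{(i+1)}$. This order depends only on $N$.

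Fix a problem and $p\ge2$. Let $t_*$ be the time from which $i\ge\max\{p,\kappa\}$. For large $T$, choose $\alpha=T^{-1/(2p+1)}$ and $\eta=\alpha^{p+1}$. Every copy begun before time $T$ then has $|\Omega^{(i)}|\le C^{(i)}\le\log T\le1/\alpha$.

Let $t_1$ be the first boundary between copies after time $\alpha^{-2}$. Since $\eta t_1\to0$, the iterates up to $t_1$ stay in a fixed ball. Hence $f(W_{t_1})-f^*=\mathcal O(1)$, and these iterates contribute $\mathcal O(t_1/T)=\mathcal O(\alpha^p)$ to the average gradient norm.

For $t\ge t_1$, the first $t_*$ indices contribute at most $t_*\beta^{t-t_*}\le\alpha^p$ to the imbalance. Decomposing the remaining indices as in (4), we can apply Lemma A.2 with $\omega=2\alpha^p\log T$ to every copy begun in $[t_1,T)$. Summation gives

$$\frac1T\sum_{t<T}\|\nabla f(W_t)\|_*=\mathcal O\big(T^{-p/(2p+1)}\log^2T\big).$$

Choose $p>1/\delta$. ∎

### A.4 Proof of Corollary 3.4

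Take the largest $\alpha\le1/(C(1+D_1))$ with $16C_1\alpha^p\sqrt{D_0}\le\sqrt{\mu\varepsilon}$. Define

$$\theta=\frac{\alpha\mu}{128C_1L},\qquad A_k=(1-\theta)^k\Delta_f,\qquad \eta^{(k)}=\frac{\alpha\sqrt{\mu A_k}}{16C_1L},$$

and use the stepsize $\eta^{(k)}$ in period $k$. Since $1-\theta\ge\beta$, the stepsize condition of Lemma A.2 holds, and so does (5).

Let $F_k=f(W_{k\ell})-f^*$. While $A_k\ge\varepsilon$, inequality (5) gives

$$F_{k+1}\le F_k-2\theta\sqrt{A_kF_k}+\theta A_k.$$

The right side is convex in $F_k$, and it is at most $A_{k+1}$ at both $F_k=0$ and $F_k=A_k$. By induction, $F_k\le A_k$ up to and including the first $k$ with $A_k\le\varepsilon$. This takes at most $\ell\lceil\theta^{-1}\log(\Delta_f/\varepsilon)\rceil$ iterations. ∎

## Appendix B. Construction of Balanced Orders

We prove Theorem 3.6. We may assume $p\ge3$. Put $d=N-1$, $K=N^p$ and $\beta=e^{-h}$.

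The construction involves finitely many words, all chosen before $h$. The constants in $\mathcal O(h^k)$, and the threshold in the phrase "for small $h$", may depend on these choices. They never depend on the test.

The plan is to split each test into a coarse part and a remainder. The coarse part depends only on the first two Taylor coefficients of the imbalance. We first build blocks that end with negligible imbalance and whose remainders nearly cancel. We then cancel the coarse parts by an Euler circuit.

### B.1 Preliminaries

For $u=i_1\cdots i_t$, expand $z(u)=S(u)+hY(u)+h^2V(u)+\mathcal O(h^3)$, where

$$S(u)=\sum_s x_{i_s},\qquad Y(u)=\sum_s(s-t)x_{i_s},\qquad V(u)=\frac12\sum_s(s-t)^2x_{i_s}.$$

The identity $z(uv)=\beta^{|v|}z(u)+z(v)$ shows that $S$ is additive and

$$\begin{aligned}Y(uv)&=Y(u)-|v|S(u)+Y(v),\\ V(uv)&=V(u)-|v|Y(u)+\tfrac12|v|^2S(u)+V(v).\end{aligned}\tag{6}$$

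A schedule $u=\pi_1\cdots\pi_k$ has $S(u)=0$ and

$$Y(u)=\sum_jY(\pi_j),\qquad V(u)=\sum_j\big[V(\pi_j)-NY(\pi_1\cdots\pi_{j-1})\big].\tag{7}$$

**Flips.** For a word $v$ of length at most $N$, let $\bar v$ be its reversal. The *flip* of the schedule $u$ is $\bar u=\bar\pi_1\cdots\bar\pi_k$. Since $Y(\bar\pi)=-Y(\pi)$, (7) gives

$$Y(\bar u)=-Y(u),\qquad V(\bar u)=-V(u)+\mathcal O_N(k).\tag{8}$$

**Prouhet copies.** Let $\rho$ be the cyclic relabeling $i\mapsto i+1 \pmod N$, acting on words and on $\mathcal H$. On $\mathcal H$ we have $\sum_{j=0}^{N-1}\rho^j=0$. Let $\mathrm{ds}(i)$ be the base-$N$ digit sum of $i$. For fixed $c$, it follows that

$$\sum_{i=0}^{K-1}e^{chi}\rho^{\mathrm{ds}(i)}=\prod_{k=0}^{p-1}\sum_{j=0}^{N-1}e^{chjN^k}\rho^j=\mathcal O(h^p).\tag{9}$$

Thus $K$ equally spaced copies $\rho^{\mathrm{ds}(i)}u$ of any word contribute $\mathcal O(h^p)$ to the final imbalance. We write $\Pi(u)$ for their concatenation.

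**Lemma B.1.** *Let $\phi$ be a test of complexity $\kappa$, let $A:\mathbb R^D\to\mathcal H$ be affine, and let $b,R\ge1$. Any ball of radius $R$ contains at most $C(D,\kappa)\,bR^{D-1}$ integer points $a$ such that $\phi\circ A$ is nonconstant on the ball of radius $b$ about $a$.*

*Proof.* We may assume $b\le R$. Compose the polynomials defining $\phi$ with $A$, and multiply those that are not identically zero. The product is nonzero and has degree at most $\kappa^2$. Every point being counted is within distance $b$ of its zero set.

By Wongkew's theorem [17], the points within distance $b+\sqrt D$ of this zero set occupy volume $\mathcal O_{D,\kappa}(bR^{D-1})$ in any ball of radius $R+\sqrt D$. The unit cubes centered at the counted points have disjoint interiors and lie in such a region. ∎

**The coarse part of a test.** Let $\mathcal V\subset\mathcal H$ be finite and nonempty, with $\mathcal V=-\mathcal V=\rho\mathcal V$. It will be chosen in Section B.4. Given $S,Y\in\mathcal H$, let $Y^\perp$ be the component of $Y$ orthogonal to $S$, and set

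$$\bar\phi(S,Y)=\frac1{|\mathcal V|}\sum_{V\in\mathcal V}\phi(S+hY^\perp+h^2V).$$

Then $|\bar\phi|\le1$, and

$$\bar\phi(-S,-Y)=-\bar\phi(S,Y),\qquad\bar\phi(S,Y+cS)=\bar\phi(S,Y)\quad(c\in\mathbb R).\tag{10}$$

Call $(S,Y)$ *critical* if $\phi$ is nonconstant on the ball of radius $h$ about $S+hY$. If it is not critical, then for small $h$,

$$\phi\big(S+hY+\mathcal O(h^2)\big)=\bar\phi(S,Y).\tag{11}$$

Indeed, write $Y=Y^\perp+cS$. Multiplication by $e^{ch}$ moves every argument in the definition of $\bar\phi$ into that ball.

### B.2 A random block

Let $\nu$ be a large integer, $J=\lceil\log^2\nu\rceil$ and $H=J^2$. The notation $\tilde{\mathcal O}$ hides powers of $\log\nu$ and constants that depend only on $(N,\kappa,p)$.

Draw independent uniform permutations $\sigma_1,\dots,\sigma_J$. Let $k_j$ be the number of distinct permutations among $\sigma_1,\dots,\sigma_{j-1}$, and put

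$$s_j=\nu H^{N!-k_j}.$$

Given the permutations, draw $n_1,\dots,n_J$ independently. Each $n_j$ is the sum of two independent uniform variables on $\{s_j+1,\dots,2s_j\}$. Thus $2\nu\le n_j\le4s_j=\tilde{\mathcal O}(\nu)$. The mass function of $n_j$ is at most $\nu^{-1}$ and is $\nu^{-2}$-Lipschitz.

We call $\sigma_j^{n_j}$ a *run*. An *opening* has the law of $\sigma_1^{n_1}\cdots\sigma_J^{n_J}$, and a *closing* has the law of $\sigma_J^{n_J}\cdots\sigma_1^{n_1}$. Both laws are invariant under flips and relabelings.

Let $\iota$ be the identity permutation and $\Lambda=8KJ\nu H^{N!}$. Draw independent schedules $w_0,\dots,w_{K-1}$ of $\Lambda$ epochs each. Each consists of an opening, then copies of $\iota$, then an independent closing.

The block $B$ has slots of $\Lambda$ epochs, numbered $0,\dots,P$, where $P=(K-1)(2K-1)$. We fill them as follows.

- For $0\le i,j<K$, slot $iK+j(K-1)$ holds $\rho^{\mathrm{ds}(i)}w_j$. These slots are distinct, because the residue modulo $K$ determines $j$.
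- Every other slot holds $\Pi(\iota^{\Lambda/K})$.

The block has length $\tilde{\mathcal O}(\nu)$ and changes permutation only $\tilde{\mathcal O}(1)$ times. By (9), both $z(B)$ and $z(\bar B)$ are $\mathcal O(h^p)$ for every outcome.

For $1\le t\le|B|$, write $B=uv$ with $|u|=t$. Call $t$ *early* if $u$ is a prefix of the first opening, *late* if $v$ is a suffix of the last closing, and *middle* otherwise. Define

$$\zeta_t(B)=\begin{cases}-\beta^{-|v|}z(v),&t\text{ late},\\ z(u),&\text{otherwise},\end{cases}\qquad \psi_t(B)=\phi(\zeta_t(B))-\bar\phi(S(u),Y(u)).$$

Then $\zeta_t(B)=z(u)+\mathcal O(h^p)$ and $\zeta_{|B|}(B)=0$. We make the same definitions for $\bar B$.

### B.3 Cancellation of the remainders

**Lemma B.2.** *For each $\nu$ sufficiently large, each $\mathcal V$, and small $h$, every test satisfies*

$$\Big|\mathbb E\sum_t\big[\psi_t(B)+\psi_t(\bar B)\big]\Big|\le\mathcal O(1/J)+\tilde{\mathcal O}(1/\nu).$$

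*The constants on the right depend only on $(N,\kappa,p)$.*

*Proof.* The last time contributes zero. Step 1 treats the other early and late times, and Steps 2–4 treat the middle times.

*Step 1: early times cancel late times.* Fix a run index $j$, condition on $\sigma_1,\dots,\sigma_{j-1}$, and fix $1\le t\le4Ns_j$. The $j$th run has at least $t$ letters with the same probability in an opening and in a closing. This event is independent of $\sigma_j$ and of the earlier run lengths.

On this event, the first $t$ letters and the last $t$ letters of the run have the same law, because a cyclic shift of a uniform permutation is uniform. We may therefore couple the corresponding prefix and suffix as

$$u=\sigma_1^{n_1}\cdots\sigma_{j-1}^{n_{j-1}}\,c,\qquad v=c\,\sigma_{j-1}^{n_{j-1}}\cdots\sigma_1^{n_1},$$

where the word $c$ is independent of $n_1,\dots,n_{j-1}$. By (6), $S(u)=S(v)$, and $Y(u)-Y(v)$ is a multiple of $S(u)$. The late state is $-\beta^{-|v|}z(v)$, so the two coarse terms cancel by (10).

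It remains to compare $\phi(z(u))$ and $\phi(z(v))$. They agree when $j=1$. For $j>1$, condition also on $c$. Up to positive factors, both imbalances are values of the affine map

$$A(\lambda)=z(c)+\sum_\sigma\lambda_\sigma z(\sigma),\qquad\lambda\in\mathbb R^{k_j},$$

where $\sigma$ ranges over the distinct earlier permutations. For small $h$, both coefficient vectors are within distance $1$ of the integer vector $\lambda^0$ given by $\lambda^0_\sigma=\sum_{i<j:\,\sigma_i=\sigma}n_i$.

The first run of each such $\sigma$ has a scale $s_i$ divisible by $Hs_j$. Hence the law of $\lambda^0$ is a mixture of uniform laws on integer cubes of side $Hs_j$. By Lemma B.1, the two test values differ with probability $\mathcal O(1/(Hs_j))$. Summing over $t$ and $j$ gives $\mathcal O(J/H)=\mathcal O(1/J)$. The same argument applies to $\bar B$.

*Step 2: each slot has a source of randomness.* Call an epoch *middle* if it lies outside the first opening and the last closing. For each slot we select one opening or closing, its *source*. No copy of the source will contain a middle epoch of the slot. Moreover, either exactly one copy will precede those epochs, or exactly one will follow them.

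For slot $0$, use the opening of $w_0$. For a slot $s$ with $j(K-1)<s\le(j+1)(K-1)$ and $0\le j<K$, use the opening of $w_j$. Its first two copies are in slots $j(K-1)$ and $j(K-1)+K$. This covers $s\le K(K-1)$. The reflection $s\mapsto P-s$ maps the slots of $w_j$ onto those of $w_{K-1-j}$, so closings cover the remaining slots.

Let $\tau_i$ be $\iota$ with $i$ and $i+1$ exchanged. Except with probability at most $(1-(N!)^{-3d})^{\lfloor J/(3d)\rfloor}=o(\nu^{-2})$, the source contains $3d$ consecutive runs with permutations

$$\iota,\tau_1,\iota,\quad\iota,\tau_2,\iota,\quad\dots,\quad\iota,\tau_d,\iota.$$

The exceptional event contributes $\tilde{\mathcal O}(1/\nu)$, so we discard it.

Fix a slot and the first such pattern in its source. Condition on all the random permutations and on all other run lengths. Write the lengths in the $i$th triple as $a_i$, $l_i$ and $q_i-a_i-l_i$. The joint mass function $\mu(a,l,q)$ is at most $\nu^{-3d}$ and is $\mathcal O(\nu^{-3d-1})$-Lipschitz.

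Fix $q$. The middle epochs of the slot, and their letters, are now determined. At any middle time $t$ of the slot, the coefficient $S$ is fixed, and we claim that the other two have the form

$$Y(l)=Y_0+\sum_i l_i\delta_i,\qquad V(a,l)=V_0(l)+N\sum_i l_ia_i\delta_i.\tag{12}$$

Here $\delta_1,\dots,\delta_d$ is a basis of the lattice $\mathbb Z^N\cap\mathcal H$, and $V_0$ is a quadratic polynomial with gradient $\tilde{\mathcal O}(\nu)$ on the relevant range.

To see this, first suppose that exactly one copy precedes $t$, with relabeling $\rho^k$. Replace $\iota$ by $\tau_i$ in an epoch of this copy ending at time $t_1$. This changes $Y$ by $\delta_i=\rho^k(e_i-e_{i+1})$. It changes $V$ by $(t_1-t)\delta_i$ plus a fixed bounded vector. The affected epochs end at times $\text{const}+N(a_i+j)$ for $1\le j\le l_i$, and summing gives (12).

If exactly one copy follows $t$, use $z(u)=-\beta^{-|v|}z(v)+\mathcal O(h^3)$ for $B=uv$. The same computation applies with $\delta_i$ negated.

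By Lemma B.1, only $\tilde{\mathcal O}(\nu^{d-1})$ values of $l$ make $(S,Y(l))$ critical. Hence (11) gives

$$\sum_{a,l}\mu(a,l,q)\,|\psi_t(B)|=\tilde{\mathcal O}(\nu^{-d-1}).\tag{13}$$

The same bound holds for $\bar B$, where flipping negates the $\delta_i$.

*Step 3: pairing middle times of $B$ and $\bar B$.* Suppose that two consecutive middle epochs of the slot use the same permutation $\pi$. Let $u$ be the schedule that precedes them. For each split $\pi=vv'$ with $v$ nonempty, pair the prefix $uv$ of $B$ with the prefix $\bar u\,\bar\pi\,\overline{v'}$ of $\bar B$. Denote their lengths by $t$ and $t'$. This pairing is injective, and it omits only $\tilde{\mathcal O}(1)$ middle times of the slot in either block.

Put $S=S(v)$, so that $S(\overline{v'})=-S$. By (6) and (8),

$$-Y(\bar u\,\bar\pi\,\overline{v'})+|v'|S=Y(uv)+Y(v')-Y(\overline{v'}).$$

Moreover,

$$Y(v')-Y(\overline{v'})=\sum_{s=1}^{|v'|}(2s-|v'|-1)\,x_{v'_s}.$$

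The coefficients are integers with sum zero, so this vector lies in $\mathbb Z^N\cap\mathcal H$. Write it as $\sum_i o_i\delta_i$. The vector $o\in\mathbb Z^d$ is bounded and does not depend on $(a,l)$. Using (6), (8) and (12) for the second-order coefficients, we obtain

$$\begin{aligned}\zeta_t(B)&=S+hY(l)+h^2V(a,l)+\mathcal O(h^3),\\ -e^{|v'|h}\zeta_{t'}(\bar B)&=S+hY(l+o)+h^2\big[V(a,l+o)+\tilde{\mathcal O}(\nu)\big]+\mathcal O(h^3).\end{aligned}\tag{14}$$

*Step 4: each pair gains a factor $1/\nu$ over (13).* Define

$$G(a,l)=\phi\big(S+hY(l)+h^2V(a,l)\big)-\bar\phi(S,Y(l)).$$

If $(S,Y(l))$ is not critical, both $G(a,l)$ and $\psi_t(B)$ vanish. If $(S,Y(l+o))$ is not critical, both $G(a,l+o)$ and $\psi_{t'}(\bar B)$ vanish.

Consider one of the $\tilde{\mathcal O}(\nu^{d-1})$ remaining values of $l$. We have $l_i\ge\nu$ and $l_i+o_i\ge\nu$. By (12), for small $h$ the errors in (14) can therefore be absorbed by changing $a$ by a real vector of norm $\tilde{\mathcal O}(1)$. Lemma B.1, now applied in the variable $a$, shows that such a change affects the test for only $\tilde{\mathcal O}(\nu^{d-1})$ values of $a$. Consequently, by (10),

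$$\psi_t(B)+\psi_{t'}(\bar B)=G(a,l)-G(a,l+o)$$

except at $\tilde{\mathcal O}(\nu^{2d-2})$ points $(a,l)$. These points have total mass $\tilde{\mathcal O}(\nu^{-d-2})$.

Next, $|G|\le2$, and $G$ is nonzero at only $\tilde{\mathcal O}(\nu^{2d-1})$ points of the relevant range. Shifting the summation index gives

$$\Big|\sum_{a,l}\mu(a,l,q)\big[G(a,l)-G(a,l+o)\big]\Big|=\Big|\sum_{a,l}G(a,l)\big[\mu(a,l,q)-\mu(a,l-o,q)\big]\Big|=\tilde{\mathcal O}(\nu^{-d-2}).$$

For each $q$, there are $\tilde{\mathcal O}(\nu)$ pairs, and $\tilde{\mathcal O}(1)$ unpaired times to which (13) applies. There are $\tilde{\mathcal O}(\nu^d)$ values of $q$ and a fixed number of slots. The middle times therefore contribute $\tilde{\mathcal O}(1/\nu)$ in total. ∎

### B.4 Cancellation of the coarse parts

Fix $\nu$ so that the bound in Lemma B.2 is at most $1/3$. The block has finitely many outcomes, with rational probabilities. List the outcomes of $B$ and $\bar B$ with proportional multiplicities, together with all their cyclic relabelings. Call this list $\mathcal L$. It does not depend on $\mathcal V$. Since $\phi\circ\rho$ is again a test,

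$$\Big|\sum_{B\in\mathcal L}\sum_t\psi_t(B)\Big|\le\frac{|\mathcal L|}6.\tag{15}$$

For a schedule $u$, let $\bar\Phi(u)=\sum_{t=1}^{|u|}\bar\phi(S(u_{1:t}),Y(u_{1:t}))$.

**Lemma B.3.** *There is a schedule $\gamma$, depending only on $\mathcal L$, such that $Y(\gamma)=V(\gamma)=0$ and, for every test, every $\mathcal V$, every $h$ and every $k$,*

$$\bar\Phi(\rho^k\gamma)+\sum_{B\in\mathcal L}\bar\Phi(B)=0.$$

*Proof.* Consider the group generated by the vectors $Y(\pi)$. For each element $y$ and each permutation $\pi$, draw an edge $(y,\pi)$ from $y$ to $y+Y(\pi)$. A schedule traces a walk from $0$. Its value of $\bar\Phi$ is the sum of the edge weights

$$\sum_{j=1}^N\bar\phi\big(S(\pi_{1:j}),\,y+Y(\pi_{1:j})\big).$$

The blocks in $\mathcal L$ trace closed walks. Let $\mathcal Q$ be a ball about $0$ in the graph metric that contains them. It is finite and connected, and $\mathcal Q=-\mathcal Q=\rho\mathcal Q$.

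Let $\mathcal E$ be the multiset consisting of the edges $(y,\pi)$ and $(y-Y(\pi),\pi)$, over all $y\in\mathcal Q$ and all $\pi$. In-degrees equal out-degrees in $\mathcal E$, because $(y,\pi)$ and $(y-Y(\bar\pi),\bar\pi)$ form a cycle.

The total weight of $\mathcal E$ is zero. Indeed, fix a word $v$ of distinct letters with $0<|v|<N$. After reading $v$, an edge $(y,vv')$ contributes $\bar\phi(S(v),y+Y(v))$. After reading $v'$, the edge with label $v'v$ that ends at $-y$ contributes the negative of this number, by (6) and (10). These terms cancel. The remaining terms are $\bar\phi(0,y+Y(\pi))$ and $\bar\phi(0,y)$, which cancel under $(y,\pi)\mapsto(-y,\bar\pi)$.

Take enough copies of $\mathcal E$ that every edge survives after we remove the edges used by $\mathcal L$, counted with multiplicity. The resulting multigraph is connected and has equal in-degrees and out-degrees. Let $\gamma$ be the schedule read along an Euler circuit from $0$.

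The edge multiset of $\gamma$ is $\rho$-invariant, which proves the displayed identity for every $k$. We have $Y(\gamma)=0$ because the walk is closed. By (7), $V(\gamma)$ depends only on the edge multiset. It is therefore fixed by $\rho$, and the only such vector in $\mathcal H$ is $0$. ∎

*Proof of Theorem 3.6.* We repeat $\gamma$ at many offsets in the second-order coefficient, so that its test values average to their coarse parts.

Let $\mathcal G$ be the set of values $V(u)$ over schedules with $Y(u)=0$. By (6), it is closed under addition. It is closed under negation because $-V(u)=\sum_{j=1}^{N-1}V(\rho^ju)$. It lies in $\frac1{2N}\mathbb Z^N$ and contains $V(\bar\pi\pi)-V(\pi\bar\pi)=2NY(\pi)$ for every $\pi$. Thus $\mathcal G$ is a $\rho$-invariant lattice of full rank in $\mathcal H$.

Let $\mathcal V=\{V\in\mathcal G:\|V\|\le R\}$. For each $V\in\mathcal V$, choose a schedule $c_V$ with $Y(c_V)=0$ and $V(c_V)=V$. For an integer $I$, form the concatenation

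$$\Gamma=\prod_{V\in\mathcal V}c_V\,\gamma^I\,c_{-V}.$$

Let $\Omega$ consist of $\Pi(\Gamma)$ followed by $KI|\mathcal V|$ repetitions of the list $\mathcal L$. On $\Pi(\Gamma)$, put $\zeta_t=z(\Omega_{1:t})$. On each block $B$, use the vectors $\zeta_t(B)$.

The word $\Pi(\Gamma)$ and every block have imbalance $\mathcal O(h^p)$. Hence $\|z(\Omega_{1:t})-\zeta_t\|=\mathcal O(h^p)$ for all $t$. At least

$$Q=KI|\mathcal V||\mathcal L|$$

of the $\zeta_t$ vanish, including the last.

To verify balance, fix a copy $\rho^k\Gamma$, one of the $I$ repetitions, and a position within $\rho^k\gamma$. Let $S,Y,V_1$ be the coefficients of the corresponding prefix of $\rho^k\gamma$. By (6) and Lemma B.3, the associated states are

$$S+hY+h^2(V+V_1)+\mathcal O(h^3),\qquad V\in\mathcal V.$$

After a positive rescaling, they become $S+hY^\perp+h^2(V+E_V)$. For small $h$, the errors $E_V$ are bounded in terms of $\gamma$ alone. Apply Lemma B.1 in a basis of $\mathcal G$. It shows that the average of $\phi$ over these states differs from $\bar\phi(S,Y)$ by $\mathcal O_\gamma(1/R)$.

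Now sum over all times. The coarse parts cancel by Lemma B.3, and (15) bounds the remainders of the blocks. Bounding each step of the words $c_{\pm V}$ by $1$, we get

$$\Big|\sum_t\phi(\zeta_t)\Big|\le\frac Q6+\frac{C_\gamma KI|\mathcal V|}{R}+2K\sum_{V\in\mathcal V}|c_V|,$$

where $C_\gamma$ does not depend on $R$ or $I$. Choose $R$ so that the second term is at most $Q/6$. Then choose $I$ so that the third is at most $Q/6$. Finally, take $h$ small. The total is at most $Q/2$ for every test. Since $h\le2(1-\beta)$ for $\beta\ge1/2$, the theorem follows. ∎

## Appendix C. Proof of the Lower Bounds

In the first problem, all components have derivative $\max\{-2\varepsilon,\min\{w,2\varepsilon\}\}$, and $w_0=1/(2\varepsilon)$. Then $\Delta_f\le1$. Reaching accuracy $\varepsilon$ requires $T\ge2$ and a displacement of at least $1/(2\varepsilon)-2\varepsilon\ge1/(4\varepsilon)$. A Muon step has length at most $\eta$, and an SGD step has length at most $2\varepsilon\eta$.

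In the second problem, $f_i(w)=w^2/2+\xi_iw$ and $w_0=0$, where $\xi_1=1-N$ and $\xi_i=1$ for $i\ge2$. Accuracy $\varepsilon$ means $\sum_{t<T}|w_t|\le\varepsilon T$. The first $T-1$ steps therefore have total length at most $2\varepsilon T$. Note also that $T-1-\varepsilon T\ge T/4$.

For SGD, step $t$ has length at least $\eta(1-|w_t|)$. Hence $\eta\le8\varepsilon$, and the first problem gives $T\ge\varepsilon^{-3}/64$.

For Muon, step $t$ has length $\eta$ unless $M_t=0$. If $M_t=0$, then either $M_{t-1}\ne0$ or the current gradient vanishes. The latter requires $|w_t|\ge1$, which happens at most $\varepsilon T$ times. So at least $(T-1-\varepsilon T)/2\ge T/8$ of the first $T-1$ steps have length $\eta$. Hence $\eta\le16\varepsilon$, and the first problem gives $T\ge\varepsilon^{-2}/64$. ∎

## References

[1] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

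[2] K. Huang, S. Pu and K. H. Johansson. Muon attains $\mathcal O(\varepsilon^{-3})$ iteration complexity under shuffling. arXiv:2611.18124, 2026.

[3] K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.

[4] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen and M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. JMLR, 2021.

[5] J. Li and M. Hong. A note on the convergence of Muon. arXiv:2502.02900, 2025.

[6] Y. Lu, W. Guo and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. NeurIPS, 2022.

[7] S. Rajput, K. Lee and D. Papailiopoulos. Permutation-based SGD: Is random optimal? ICLR, 2022.

[8] J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. ICML, 2023.

[9] L. Shaw and P. A. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274, 2025.

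[10] Z. Qin, Z. Liu and P. Xu. Convergence of sign-based random reshuffling algorithms for nonconvex optimization. arXiv:2310.15976, 2023.

[11] S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

[12] J. Bernstein, J. Zhao, K. Azizzadenesheli and A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. ICLR, 2019.

[13] S. Dereich, T. Do, A. Jentzen and P. von Wurstemberger. Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

[14] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[15] J.-P. Allouche and J. Shallit. The ubiquitous Prouhet–Thue–Morse sequence. In *Sequences and Their Applications*, Springer, 1999.

[16] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

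[17] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math. 159:177–184, 1993.

[18] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. ICML, 2020.
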